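# Optimal Distance-Dependent Link Thresholds for Periodic Quantum Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The end-to-end capacity of a quantum network cannot exceed the total capacity of the links at either end-user. The threshold theorem of Harney and Pirandola aims to guarantee this rate by imposing one minimum capacity on every other link. We show that, for a prescribed pair of users, much less is needed. Suppose the network is doubly periodic within distance $D$ of the segment joining the users. Then any uniform threshold that guarantees a rate $R$ can be lowered to $R/(\kappa r-O(1))$ at distance $r$ from the users, down to a floor of order $R/D$. The constant $\kappa$ is an explicit integral over the Wulff polygon of the architecture. Around each user, and until the floor is reached, this law is optimal up to a bounded shift of $r$. For honeycomb, square and triangular networks we obtain exact thresholds. Decay of the same order holds without periodicity if links and holes have bounded size. We also show that weak-regularity alone does not imply the uniform theorem. In pure-loss fibre, the permitted link length grows by about 50 km for each tenfold increase of $r$.

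## I. Introduction

A quantum internet would deliver secret keys and entanglement across continents [1]. Its main obstacle is photon loss. By the Pirandola–Laurenza–Ottaviani–Banchi (PLOB) bound, a fibre of transmissivity $\eta$ has two-way assisted capacity $-\log_2(1-\eta)$, which falls exponentially with length [2].

Networks of repeaters overcome this limit, and their multi-path capacity is given by a minimum cut [3]. Turning that formula into design rules is a separate problem. For random architectures it has been studied largely by statistical and numerical methods [4,5].

Harney and Pirandola [6] proposed an analytical route through weakly-regular networks. Their threshold theorem demands a fixed fraction $1/\delta$ of the target rate from every link, and concludes that the rate is limited by the users' own links. It was later extended to noisy repeaters [7], and related cut counts were used for hybrid networks [8]. To our knowledge, no version lets the threshold decay with distance from the users.

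Two questions follow. For which networks is the uniform theorem valid? And how weak may a link be when it lies far from both users?

In this work we show that the uniform theorem fails for some weakly-regular networks, and we prove it for four standard lattices with enough room around the users. Our main result answers the second question, with the sharp constant, for every doubly periodic architecture. It applies to arbitrary unit cells, unequal degrees and crossing links. It keeps the conclusion of the uniform theorem while lowering the demand on distant links by a factor that is unbounded as the network widens.

The proofs use several known ideas. Cut growth is the guiding idea of Ref. [6], and the coarse connectedness of minimal cuts is familiar from percolation [9]. Building a lattice flow from the flux of a vector field goes back to Lyons [10]. The Wulff shape of a periodic medium and its dual cell formula come from homogenisation [11,12], as does the local patching of periodic flows [13]. Wulff shapes also govern lattice isoperimetry [14] and anisotropic inverse mean curvature flow [15]. Maximal flows from large sets to infinity were studied for random capacities in Refs. [16,17]. Our contribution is the threshold law for two users in a finite network, with matching bounds up to a constant shift.

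Section II fixes the model. Section III presents the thresholds and their consequences for fibre, and Section IV compares them with uniform thresholds. Formal statements and proofs are in the Supplementary Material.

## II. Quantum Network Design

### A. Flooding Capacities

A network is a finite connected graph $\mathcal N=(P,E)$ with link capacities $\mathcal C_e\ge0$. Throughout, the users $a,b$ share neither a link nor a neighbour. Their links $E_a\cup E_b$ are *user links*, and all others are *bulk links*. Write $\partial S$ for the set of links with exactly one end in $S$. The flooding capacity is

$$
\mathcal C^m=\min_{S:\ a\in S,\ b\notin S}\ \sum_{e\in\partial S}\mathcal C_e. \tag{1}
$$

For distillable channels, including pure-loss fibre, this is the optimal multi-path rate [3]. All our results concern the quantity (1). Isolating a user bounds it by the min-neighbourhood capacity,

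$$
\mathcal C^m\le \mathcal C_{\rm nb}:=\min\Big\{\sum_{e\in E_a}\mathcal C_e,\ \sum_{e\in E_b}\mathcal C_e\Big\}.
$$

### B. Threshold Profiles

A *bond* is a cut between $a$ and $b$ whose two sides are connected. It is *proper* if it contains neither all of $E_a$ nor all of $E_b$. Let $p(K)$ and $q(K)$ count the user links and bulk links of a bond $K$.

Fix a user-link threshold $u\ge0$ and a rate $R>0$. A profile $\theta\ge0$ on the bulk links is *sufficient for $(u,R)$* if

$$
u\,p(K)+\sum_{\text{bulk }e\in K}\theta(e)\ge R\qquad\text{for every proper bond }K. \tag{2}
$$

This is exactly the condition under which the thresholds guarantee the rate (Lemma 1). If user links have capacity at least $u$ and bulk links at least $\theta(e)$, then

$$
\min\{R,\mathcal C_{\rm nb}\}\le\mathcal C^m\le\mathcal C_{\rm nb}. \tag{3}
$$

## III. Distance-Dependent Thresholds

### A. Weakly-Regular Networks

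For a $k$-regular network, Ref. [6] defines

$$
\delta=\min_x\sum_{y\sim x}(k-1-\lambda_{xy}),
$$

where $\lambda_{xy}$ counts the common neighbours of $x$ and $y$. Put $C=\mathcal C_{\rm nb}$ and suppose $\delta\ge2(k-1)$, as in all their examples. Their Theorems 1 and 2 then say that the constant $C/\delta$ is sufficient for

$$
(u,R)=\Big(\frac C\delta,\ \frac{2(k-1)C}{\delta}\Big)
\quad\text{and}\quad
(u,R)=\Big(\frac C{k-1}-\frac C\delta,\ C\Big), \tag{4}
$$

respectively.

Further assumptions are needed. Take two large triangular tori, delete a link $xy$ from one and a link $x'y'$ from the other, and add $xx'$ and $yy'$. The result is weakly-regular with $k=6$ and $\delta=18$. Two bulk links separate the tori, so users in different tori may have rate at most $C/9$. This contradicts both statements.

Symmetry does not rescue the second statement. The Cartesian product of $K_{s,s}$ with a large square torus is vertex-transitive, with $k=s+4$ and $\delta=k(k-1)$. The copy of $K_{s,s}$ containing $a$ is cut off by 4 user links and $8s-4$ bulk links. Their thresholds sum to

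$$
\frac{12s+8}{(s+3)(s+4)}\,C,
$$

which is below $C$ for $s\ge5$ and tends to zero.

We therefore start from any sufficient constant $t$. Theorem 1 gives the least such constant, and one may take $t=C/\delta$ wherever the statements of Ref. [6] are true.

### B. Optimal Performance of Periodic Networks

Draw the network in the plane and fix any norm $\|\cdot\|$. The drawing is only a reference and does not fix the physical fibre lengths. Let $r_a(e)$ be the distance from $a$ to the nearer end of $e$, and put $r(e)=\min\{r_a(e),r_b(e)\}$. The *corridor* $\Omega_D$ is the set of points within distance $D$ of the segment $[a,b]$.

A *periodic architecture* $\mathbb L$ is a connected infinite graph drawn in the plane and invariant under two independent translations, with finitely many nodes and links per cell. We use coordinates in which the translation group is $\mathbb Z^2$. We say that $\mathcal N$ *agrees with $\mathbb L$ on $\Omega_D$* if both have the same nodes there and these nodes have the same links. Elsewhere $\mathcal N$ is arbitrary.

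A *periodic flow* $f$ is a translation-invariant flow that is conserved at every node. Let $E_0$ contain one oriented link from each translation class, and let $v_e$ be the displacement along $e$. Define the mean current and the *Wulff polygon* by

$$
I(f)=\sum_{e\in E_0}f(e)v_e,\qquad W=\{I(f): |f(e)|\le1\text{ for all }e\}.
$$

Let $\|\cdot\|_W$ be the norm with unit ball $W$, and set

$$
\kappa=\int_0^{2\pi}\frac{d\varphi}{\|n_\varphi\|\,\|n_\varphi\|_W},\qquad n_\varphi=(\cos\varphi,\sin\varphi). \tag{5}
$$

Our main result is Theorem 2. If $\mathcal N$ agrees with $\mathbb L$ on $\Omega_D$ and the constant $t$ is sufficient for $(u,R)$, then so is

$$
\boxed{\ \theta(e)=\min\Big\{t,\ \frac{R}{(\min\{\kappa r(e),\,cD\}-A)_+}\Big\}.\ } \tag{6}
$$

Here $x_+=\max\{x,0\}$ and $R/0=\infty$. The constants $c,A>0$ depend only on $\mathbb L$ and the norm.

Conversely, no sufficient profile stays at or below $R/(\kappa r+A)$ throughout a large $W$-shaped shell that lies in the corridor and on one user's side. Thus $\kappa$ is sharp, and only the bounded shift is left undetermined. A floor of order $R/D$ is also unavoidable in general, because a long corridor has cross-sections with $O(D)$ links.

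With one node per cell, $W$ is the Minkowski sum of the segments $[-v_e,v_e]$. For the triangular lattice with Euclidean distance measured in lattice spacings, $\kappa=12\ln3$. If distance is measured by $\|\cdot\|_W$, then $\kappa=2\,\mathrm{area}(W)$. For the $k=8$ architecture of Ref. [6], the square lattice with both diagonals, this gives

$$
\|x\|_W=\max\{\|x\|_\infty/3,\ \|x\|_1/4\},\qquad \kappa=56.
$$

For the honeycomb, square and triangular lattices ($k=3,4,6$), Theorem 3 removes all unspecified constants. Links leaving the $n$-th ring around a user need only

$$
\theta=\frac{C}{k(2n+1)}, \tag{7}
$$

down to an explicit floor. For every $u\ge C/\delta$, the guaranteed rate is

$$
R=\min\{C,\ (k-1)(u+C/\delta)\}. \tag{8}
$$

This contains both cases of Eq. (4) and gives the exact trade-off between them.

### C. Bosonic Lossy Quantum Networks

A pure-loss fibre of length $d$ has capacity $-\log_2(1-10^{-\gamma d})$, with $\gamma\approx0.02\ \mathrm{km}^{-1}$ [2]. A threshold is therefore equivalent to a maximum length,

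$$
d^{\max}(e)=-\frac1\gamma\log_{10}\big(1-2^{-\theta(e)}\big). \tag{9}
$$

For fixed $R$ and large $r$ with $\kappa r\le cD$, Eq. (6) gives

$$
d^{\max}=\frac1\gamma\log_{10}\frac{\kappa r}{R\ln2}+O(1/r).
$$

The converse shows that the additive constant in this expression cannot be increased.

### D. Nodal Density

A uniform maximum length forces a positive nodal density. For the triangular lattice at one bit per network use, Ref. [6] obtains $2.28\times10^{-4}$ nodes per km².

For a prescribed pair of users, no positive density is necessary. At any fixed rate, Corollary 1 constructs triangular networks with $2D+1$ rows and density

$$
\rho=(1+o(1))\,\frac{2}{\sqrt3}\,\frac{\gamma^2}{(\log_{10}D)^2},\qquad D\to\infty. \tag{10}
$$

Their cells are equilateral except in a region around each user.

## IV. Comparison with Uniform Thresholds

The table evaluates Eqs. (7) and (9) for the triangular lattice with $C=1$. The uniform theorem imposes the first column on every bulk link.

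| Ring $n$ | 1 | 2 | 5 | 10 | 100 |
|---|---|---|---|---|---|
| Threshold | 1/18 | 1/30 | 1/66 | 1/126 | 1/1206 |
| Maximum length (km) | 71 | 82 | 99 | 113 | 162 |
| Ring clearance used (Section S3) | 5 | 8 | 17 | 32 | 302 |

The gain requires knowing where the users are. If every node must be able to act as a full-rate user, every link is next to a user and the uniform threshold returns.

## V. Conclusion

For a prescribed pair of users in a doubly periodic network, we have determined how link thresholds decay with distance, up to a bounded shift and down to a floor set by the network's width. For the three regular tilings, the thresholds on the links between rings are exact.

We have not optimised $c$ or $A$ for general cells. Nor have we checked whether $C/\delta$ is sufficient for the $k=16$ cell of Ref. [6]. Theorem 2 covers that cell with whichever uniform threshold is correct. Random link failures and simultaneous users are natural next problems.

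---

# Supplementary Material

Section S1 treats general networks. Section S2 proves the main theorem, Section S3 gives the exact lattice results, and Section S4 treats nodal density.

## S1. Network Cuts

### A. Sufficient Profiles

**Lemma 1.** *If $\theta$ is sufficient for $(u,R)$, all capacities obeying the thresholds satisfy Eq. (3). If it is not, then for every $C\ge u\max\{\deg a,\deg b\}$ there are capacities obeying the thresholds with $\mathcal C_{\rm nb}=C$ and $\mathcal C^m<R$.*

**Proof.** An inclusion-minimal set of links separating $a$ from $b$ is a bond, so every cut contains a bond. A proper bond has capacity at least $R$ by Eq. (2). Any other bond has capacity at least $\mathcal C_{\rm nb}$.

Conversely, let a proper bond $K$ violate Eq. (2). Set every capacity equal to its threshold. Then raise one link of $E_a\setminus K$ and one of $E_b\setminus K$ until each user has total capacity $C$. The capacity of $K$ remains below $R$. ∎

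### B. Cut Growth

**Definition 1.** Let $h\ge2\ell>0$. A network drawn in the plane is *$(\ell,h)$-meshed on $\Omega_D$* if:

1. Every link with an end in $\Omega_D$ has length at most $\ell$.
2. For every point $x\in\Omega_{D-h}$, some node lies within $\ell$ of $x$, and any two nodes within $2\ell$ of $x$ are joined by a path staying within $h$ of $x$.

For a bond $K$ with sides $S,S'$ and a point $z$, put

$$
\varrho(K,z)=\min\Big\{\max_{x\in S}\|x-z\|,\ \max_{x\in S'}\|x-z\|\Big\}.
$$

**Lemma 2.** *Let $\mathcal N$ be $(\ell,h)$-meshed on $\Omega_D$ with $D\ge h$, and let $K$ be a bond.*

*(i) Suppose both sides have a node within $s_1$ of a point $z\in[a,b]$, and $s_2\le\min\{\varrho(K,z),D-h\}$. Then at least $(s_2-s_1)/(3h)$ links of $K$ have both ends within $s_2+h$ of $z$.*

*(ii) For some $z\in[a,b]$,*

$$
|K|\ge\frac{\min\{\varrho(K,z),D\}}{3h}-1.
$$

**Proof.** (i) Let $s_1\le s\le s_2$. Each side is connected, has a node within $s$ of $z$, and reaches distance at least $s$. By condition 1, each side has a node within $\ell$ of the circle $\|x-z\|=s$.

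Move along this circle from near one such node to near the other, in steps of length at most $\ell$. At each step choose a node within $\ell$. Condition 2 joins consecutive nodes. This gives a path from $S$ to $S'$ whose nodes have distance from $z$ in $[s-h,s+h]$, and this path contains a link of $K$. The radii $s=s_1,s_1+3h,\dots$ give distinct links.

(ii) Move in the same way along $[a,b]$, from node $a$ to node $b$. Two consecutive chosen nodes lie on different sides, and both are within $2\ell\le h$ of some $z\in[a,b]$. Apply (i) with $s_1=h$ and $s_2=\min\{\varrho(K,z),D-h\}$. ∎

### C. Thresholds without Regularity

**Theorem 1.** *Suppose some constant profile is sufficient for $(u,R)$, as happens whenever $\mathcal N-\{a,b\}$ is connected. Define*

$$
\theta_0(e)=\max_{\text{proper bonds }K\ni e}\frac{(R-u\,p(K))_+}{q(K)},
$$

*with value zero if there is no such bond. Then $\theta_0$ is sufficient, and $\max_e\theta_0(e)$ is the least sufficient constant. If $\mathcal N$ is $(\ell,h)$-meshed on $\Omega_D$ with $D\ge h$, then*

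$$
\theta_0(e)\le\frac{R}{\big(\min\{r(e),2D\}/(6h)-\deg a-\deg b-1\big)_+}.
$$

**Proof.** If $\mathcal N-\{a,b\}$ is connected, a bond without bulk links isolates a user. Every proper bond then has $q(K)>0$, so a large constant is sufficient.

Proper bonds with $q(K)=0$ satisfy Eq. (2) by hypothesis. On any other proper bond, each of the $q(K)$ bulk links has $\theta_0\ge(R-u\,p(K))_+/q(K)$, which gives Eq. (2). A constant is sufficient exactly when it dominates all these ratios.

Now let $e\in K$ and take $z$ from Lemma 2(ii). One side of $K$ lies within $\varrho(K,z)$ of $z$. It contains a user and an end of $e$, so $r(e)\le2\varrho(K,z)$. The bound follows from Lemma 2(ii) and $q(K)\ge|K|-\deg a-\deg b$. ∎

## S2. Optimal Performance of Periodic Networks

In this section, constants depend only on $\mathbb L$ and the norm. We place $a$ at the origin. There are finitely many translation classes of nodes, so the constants can be chosen independently of $a$. We write $|x|$ for the Euclidean norm in cell coordinates.

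A flow is an antisymmetric function on oriented links, and its divergence at a node is the net outflow there. A *unit flow from $a$* has divergence $\mathbf 1_a$. Its net outflow through $\partial S$ is $1$ for every finite set $S\ni a$.

### A. Periodic Flows

Let $Z\subseteq\mathbb R^{E_0}$ be the space of periodic flows. It is the cycle space of the finite connected multigraph $\mathbb L/\mathbb Z^2$. For a finitely supported flow $\sigma$, let $\sigma^z$ be its translate by $z\in\mathbb Z^2$, and put $\bar\sigma=\sum_z\sigma^z$.

Every integer element $f\in Z$ equals $\bar\sigma$ for a walk $\sigma$ from $0$ to $I(f)$. To see this, decompose $f$ into cycles of the quotient graph. Join them to the class of $0$ by paths traversed in both directions, and lift the resulting closed walk. In particular, $I(f)\in\mathbb Z^2$.

Fix paths $\pi_1,\pi_2$ from $0$ to the coordinate vectors $\mathbf e_1,\mathbf e_2$. Then $I(\bar\pi_i)=\mathbf e_i$. Hence $W$ is a centrally symmetric polygon with rational vertices and non-empty interior.

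The kernel of $I$ in $Z$ has an integer basis, and each basis element comes from a closed walk in $\mathbb L$. Send these elements to their closed walks and send $\bar\pi_i$ to $\pi_i$. This defines a linear map $\Gamma$ from $Z$ to flows supported on a fixed finite set, with

$$
\overline{\Gamma f}=f,\qquad
\operatorname{div}\Gamma f=\sum_{i=1}^2I_i(f)\,(\mathbf 1_0-\mathbf 1_{\mathbf e_i}). \tag{S1}
$$

For each vertex $y$ of $W$, choose $f_y\in Z$ with $I(f_y)=y$ and $\|f_y\|_\infty\le1$. Extend linearly on the cone over each side of $W$. The resulting map $y\mapsto f_y$ on $\mathbb R^2$ is Lipschitz and satisfies

$$
I(f_y)=y,\qquad \|f_y\|_\infty\le\|y\|_W. \tag{S2}
$$

Finally, define the radial field

$$
F(x)=\frac{x}{\kappa\,\|x\|\,\|x\|_W}.
$$

Away from the origin it is locally Lipschitz, with local Lipschitz constant $O(|x|^{-2})$. It is divergence-free there by Euler's identity, since the factor multiplying $x$ is homogeneous of degree $-2$. By Eq. (5), its flux out of any convex region surrounding the origin is $1$. Also,

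$$
\|F(x)\|_W=\frac1{\kappa\|x\|}. \tag{S3}
$$

### B. A Flow and a Matching Cut

**Lemma 3.** *There are a constant $A_0$ and a unit flow $J$ from $a$ in $\mathbb L$ such that*

$$
|J(e)|\le\frac1{\kappa r_a(e)-A_0}\qquad\text{whenever }\kappa r_a(e)>A_0.
$$

**Proof.** Tile the plane with unit squares centred on $\mathbb Z^2$. Let $\Phi_i(z)$ be the flux of $F$ from the square at $z$ into the square at $z+\mathbf e_i$. The divergence theorem gives

$$
\sum_{i=1}^2\big(\Phi_i(z)-\Phi_i(z-\mathbf e_i)\big)=\mathbf 1_0(z).
$$

Put $\Phi=(\Phi_1,\Phi_2)$ and define the locally finite sum

$$
J=\sum_{z\in\mathbb Z^2}\big(\Gamma f_{\Phi(z)}\big)^z.
$$

By Eqs. (S1) and (S2), $\operatorname{div}J=\mathbf 1_0$.

Let $x$ be the end of $e$ nearest to $a$, with $|x|$ large. Only boundedly many $z$ contribute to $J(e)$, all within bounded distance of $x$. For these, $\Phi(z)=F(x)+O(|x|^{-2})$. Since $y\mapsto\Gamma f_y$ is Lipschitz,

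$$
J(e)=\sum_z(\Gamma f_{F(x)})^z(e)+O(|x|^{-2})=f_{F(x)}(e)+O(|x|^{-2}).
$$

Write $y=\kappa r_a(e)$. For a large enough $A_0$ and all $y>A_0$, Eqs. (S2) and (S3) give

$$
|J(e)|\le \frac1y+\frac{A_0}{y^2}\le\frac1{y-A_0}.\qquad∎
$$

**Lemma 4.** *After enlarging $A_0$, for every $s\ge2A_0$ there is a node set $S$ in $\mathbb L$ with $a\in S\subseteq\{\|x\|_W\le s+A_0\}$ such that all ends of links in $\partial S$ satisfy $\big|\|x\|_W-s\big|\le A_0$, and*

$$
\sum_{e\in\partial S}\frac1{\kappa r_a(e)}\le1+\frac{A_0}{s}.
$$

**Proof.** For each side $\Sigma$ of $W$, let $\xi$ be the rational vector with $\xi\cdot x=1$ on $\Sigma$. Then $\|x\|_W=\max_\xi\xi\cdot x$, and the functional $f\mapsto\xi\cdot I(f)$ has norm $1$ on $(Z,\|\cdot\|_\infty)$.

The orthogonal complement of $Z$ consists of the gradients of periodic functions on the nodes. By $\ell^1$–$\ell^\infty$ duality, there is a periodic function $\phi_\xi$ such that $\psi_\xi(x)=\xi\cdot x+\phi_\xi(x)$ satisfies

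$$
\sum_{e\in E_0}|\nabla_e\psi_\xi|=1. \tag{S4}
$$

Here $\nabla_e$ denotes the difference across $e$.

Put $\Psi=\max_\xi\psi_\xi$, so that $\Psi(x)=\|x\|_W+O(1)$. Write $\xi\cdot\mathbb Z^2=\eta_\xi\mathbb Z$ with $\eta_\xi>0$ rational, and let $T>0$ be a common integer multiple of the $\eta_\xi$. Choose $\tau$ uniformly in $[s,s+T]$ and let $S=\{\Psi\le\tau\}$. The claims about the location of $S$ and $\partial S$ hold for every $\tau$.

Consider a link $xy$ with $x\in S$ and $y\notin S$. Choose $\xi$ with $\Psi(y)=\psi_\xi(y)$. Then

$$
\psi_\xi(x)\le\tau<\psi_\xi(y), \tag{S5}
$$

and we say that $\psi_\xi$ *crosses* the link. Both $\xi\cdot y$ and $\|y\|_W$ equal $s+O(1)$. Since $W$ is a polygon, the link lies within bounded distance of $s\Sigma$.

Fix $\xi$ and $e\in E_0$. Group the translates $e+z$ into rows according to the value of $\xi\cdot z$. Condition (S5) holds for all links of a row or for none. Since $\tau$ is uniform modulo $\eta_\xi$, the expected number of crossed rows is $|\nabla_e\psi_\xi|/\eta_\xi$.

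Rows are $\eta_\xi/|\xi|$ apart and a cell has unit area, so consecutive links in a row are $|\xi|/\eta_\xi$ apart. Near $s\Sigma$, the function $1/\|x\|$ has size $O(1/s)$ and Lipschitz constant $O(1/s^2)$. By a Riemann sum and scale invariance, the links of one crossed row near $s\Sigma$ contribute at most

$$
\frac{\eta_\xi}{|\xi|}\int_\Sigma\frac{dl}{\kappa\|x\|}+O(1/s).
$$

Summing over $e$ and $\xi$ and using Eq. (S4),

$$
\mathbb E\sum_{e\in\partial S}\frac1{\kappa r_a(e)}
\le\sum_\Sigma\frac1{|\xi|}\int_\Sigma\frac{dl}{\kappa\|x\|}+O(1/s).
$$

On $\Sigma$, the outward normal is $\xi/|\xi|$ and $\xi\cdot x=\|x\|_W=1$. The sum on the right is therefore the flux of $F$ through $\partial W$, which is $1$. Some $\tau$ gives a value no larger than the expectation. ∎

### C. Threshold Capacities

**Theorem 2 (Main theorem).** *For every periodic architecture $\mathbb L$ and every norm there are constants $c,A>0$ with the following properties. Let $\mathcal N$ agree with $\mathbb L$ on $\Omega_D$, let $u\ge0$ and $R>0$, and define $\kappa$ by Eq. (5).*

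*(i) If the constant $t$ is sufficient for $(u,R)$, then so is*

$$
\theta(e)=\min\Big\{t,\ \frac{R}{(\min\{\kappa r(e),cD\}-A)_+}\Big\}.
$$

*(ii) Let $s\ge A$. Suppose the shell $\{x:|\|x-a\|_W-s|\le A\}$ lies in $\Omega_D$ and none of its points is closer to $b$ than to $a$. Then every profile $\theta'$ sufficient for $(u,R)$ satisfies*

$$
\theta'(e)>\frac{R}{\kappa r(e)+A}
$$

*on some bulk link with both ends in the shell.*

**Proof.** (i) By periodicity and connectedness, $\mathbb L$ satisfies Definition 1 everywhere for some $\ell,h$. Hence $\mathcal N$ is $(\ell,h)$-meshed on $\Omega_D$. Let $k$ be the maximum degree of $\mathbb L$, and set

$$
c=\frac1{3h},\qquad r_1=\frac{A_0+k^2}{\kappa},\qquad r_2=r_1+\ell+3h(k^2+2k).
$$

Take any $A\ge\max\{1,A_0,\kappa(r_2+h),c(r_2+h)\}$.

If $cD\le A$, then $\theta\equiv t$ and there is nothing to prove. Assume $cD>A$, so that $D>r_2+h$. The cut around $a$ and its neighbours consists of at most $k^2$ links, all in the bulk. Sufficiency of $t$ therefore gives $t\ge R/k^2$. Also, $\theta(e)=t$ whenever $r(e)\le r_2+h$.

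Let $K$ be a proper bond. We verify Eq. (2) in two cases.

*Case 1: some link of $K$ has an end within $r_1$ of a user.* By symmetry, call this user $a$. Both sides have a node within $r_1+\ell$ of $a$.

If $\varrho(K,a)\le r_2$, every link of $K$ has $r(e)\le r_2$. Then $\theta=t$ on its bulk links, and Eq. (2) holds because $t$ is sufficient.

Otherwise, Lemma 2(i) gives at least $k^2+2k$ links of $K$ within $r_2+h$ of $a$. At least $k^2$ of them are bulk links, and their thresholds sum to at least $k^2t\ge R$.

*Case 2: every link of $K$ has $r(e)>r_1$.* All links of $K$ are then bulk links, so $|K|t\ge R$. Take $z$ from Lemma 2(ii).

If $\varrho(K,z)\ge D$, then $|K|\ge cD-A$. Every bulk link has $\theta\ge\min\{t,R/(cD-A)\}$, so the thresholds on $K$ sum to at least $R$.

Otherwise one side $S$ lies in $\Omega_D$, and $K$ equals the boundary of $S$ in $\mathbb L$. By symmetry, suppose $a\in S$. For $e\in K$, Lemma 3 gives

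$$
R|J(e)|\le\frac{R}{\kappa r(e)-A_0}\le\theta(e).
$$

The last step uses $\kappa r(e)-A_0>k^2\ge R/t$ and $A\ge A_0$. Since $J$ carries a net unit through $K$, the thresholds sum to at least $R$.

(ii) Take $A\ge2A_0$ and the set $S$ of Lemma 4. The corridor is convex, so it contains $S$.

The user $b$ lies beyond the outer boundary of the shell. Otherwise the ray from $a$ through $b$ would meet the shell at or beyond $b$, at a point closer to $b$. Thus $\partial S$ is a cut of $\mathcal N$ made of bulk links in the shell, on which $r=r_a$. It contains a proper bond, so $\sum_{e\in\partial S}\theta'(e)\ge R$.

On this cut, $\kappa r(e)\le A_1s$ for a constant $A_1$ independent of $A$. Hence

$$
\sum_{e\in\partial S}\frac1{\kappa r(e)+A}
\le\Big(1+\frac{A_0}s\Big)\frac{A_1s}{A_1s+A}<1
$$

once $A>A_0A_1$. Some link must therefore have $\theta'(e)>R/(\kappa r(e)+A)$. ∎

## S3. Exact Thresholds for Regular Lattices

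### A. Rings

Consider the honeycomb, square or triangular lattice, with $(k,\delta)=(3,6)$, $(4,12)$ or $(6,18)$. For a node $z$, let $B_0(z)=\{z\}$, and let $B_n(z)$ consist of the nodes of all faces meeting $B_{n-1}(z)$.

For $n\ge1$, *ring $n$* is $B_n\setminus B_{n-1}$. It is a cycle, and links join only equal or consecutive rings. Adding one layer of faces at a time gives the following description.

- **Square.** Four corners have two outward links each. Between consecutive corners lie $2n-1$ nodes, each with one inward and one outward link.
- **Triangular.** Six corners have one inward and three outward links each. Between consecutive corners lie $n-1$ nodes, each with two inward and two outward links.
- **Honeycomb.** Each node has either one inward link (I) or one outward link (O). The ring consists of six words $\mathrm O(\mathrm{IO})^\nu$, with $\nu$ alternately $n$ and $n-1$.

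In every case $|\partial B_n|=k(2n+1)$.

For a link $e\notin E_a$, let $n$ be the smaller ring index of its ends around $a$. Define

$$
\delta_a(e)=\begin{cases}6n,&k=3\text{ and both ends lie in ring }n,\\ k(2n+1),&\text{otherwise.}\end{cases}
$$

Its least value is $\delta$.

**Lemma 5.** *There is a unit flow $J$ from $a$ that carries $1/k$ on each link of $E_a$ and satisfies $|J(e)|\le1/\delta_a(e)$ elsewhere. For $k=6$ it vanishes on the links of ring 1.*

**Proof.** Send $\alpha_n=1/(k(2n+1))$ outward along each link of $\partial B_n$. It remains to balance each ring using its own links.

In the square lattice, the nodes of a side have equal surpluses, with total $(2n-1)(\alpha_{n-1}-\alpha_n)=2\alpha_n$. This is the deficit of a corner. Send the surplus symmetrically to the two adjacent corners. No ring link carries more than $\alpha_n$.

In the triangular lattice, a side has surplus $2(n-1)(\alpha_{n-1}-\alpha_n)=3\alpha_n-\alpha_{n-1}$, which is again the deficit of a corner. It is less than $2\alpha_n$ and vanishes for $n=1$. The same routing applies.

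In the honeycomb, use the unit $\epsilon=1/(3(4n^2-1))$. An I node receives $2n+1$ and an O node emits $2n-1$. Words with $\nu=n$ and $\nu=n-1$ have net surplus $+1$ and $-1$. Let the clockwise flow entering them be $-\frac12$ and $+\frac12$, respectively. These choices are consistent around the ring.

Inside a word, the flow equals its entering value plus $2i$ or plus $2i-(2n-1)$, with $0\le i\le\nu$. Its magnitude is therefore at most $(2n-\frac12)\epsilon\le1/(6n)$. ∎

### B. Threshold Capacities

**Definition 2.** The network $\mathcal N$ has *ring clearance $D$* if there is a lattice path from $a$ to $b$ such that, for each node $z$ on it, $\mathcal N$ contains the lattice nodes and links of $B_D(z)$, and the nodes of $B_{D-1}(z)$ have no other links.

Put $\beta=2D+1$ for $k=3,4$, and $\beta=4D-1$ for $k=6$. Set $\delta_a=\delta_b=\infty$ on links outside the lattice.

**Theorem 3.** *Let $\mathcal N$ have ring clearance $D$ in the honeycomb, square or triangular lattice, with $\beta\ge\delta$. Let $C>0$ and $u\ge C/\delta$. Then*

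$$
\theta(e)=\frac{C}{\min\{\delta_a(e),\delta_b(e),\beta\}}
$$

*is sufficient for $(u,R)$ with $R=\min\{C,(k-1)(u+C/\delta)\}$, and for no larger $R$.*

*If $n\ge1$, $k(2n+1)\le\beta$ and $B_{n+1}(a)\cap B_{n+1}(b)=\varnothing$, then $\theta$ sums to exactly $C$ on $\partial B_n(a)$. For $R=C$, it therefore cannot be lowered on any link of this cut.*

**Proof.** Give weight $u$ to user links and weight $\theta$ to bulk links. Every weight is at least $C/\beta$. A proper bond $K$ contains a link $zz'$ of the path in Definition 2.

Suppose first that neither side lies in $B_{D-1}(z)$. Both sides are connected, so both meet each of the rings $1,\dots,D$ around $z$. Each of these cycles contains at least two links of $K$. Together with $zz'$, this gives $2D+1$ links.

In the triangular lattice there are $D-1$ further cycles. For $1\le n<D$, replace each link of ring $n$ by the other two sides of its outer triangle. These cycles meet both sides of $K$. They share no link with each other, with the rings or with $zz'$. In all three lattices, then, $|K|\ge\beta$ and $K$ has weight at least $C$.

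Otherwise $K$ is the lattice boundary of a finite set $S$, and by symmetry we may take $a\in S$. Let $j$ be the number of neighbours of $a$ in $S$. Since $K$ is proper, $1\le j\le k$.

Outside $E_a$, the weights dominate the flow $CJ$ of Lemma 5. This includes the links of $b$, because $u\ge C/\delta$. The $k-j$ links of $K\cap E_a$ carry $(k-j)C/k$, so $K\setminus E_a$ has weight at least $jC/k$. If $k=6$ and $j<6$, then $K$ also contains two links of ring 1. They carry no flow, and each has weight at least $C/18$.

The weight of $K$ is thus at least $(k-j)u+g(j)$, where

$$
g(j)=\begin{cases}jC/k,&k=3,4,\\ jC/6+\min\{1,6-j\}\,C/9,&k=6.\end{cases}
$$

The function $g$ is concave, with $g(1)=(k-1)C/\delta$ and $g(k)=C$. The minimum over $j$ is attained at an endpoint and equals $R$.

For optimality, the cut around $a$ and one neighbour has weight $(k-1)(u+C/\delta)$. The cut around $a$ and all its neighbours has weight $C$. Each contains a proper bond. Finally, under the stated conditions, $\partial B_n(a)$ consists of $k(2n+1)$ bulk links, each with threshold $C/(k(2n+1))$. ∎

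The floor is close to optimal as well. Straight square and triangular corridors have cross-sections of $2D+1$ and $4D+1$ links.

The next result verifies the hypothesis of Theorem 2(i), with the threshold of Ref. [6], for their $k=8$ architecture.

**Proposition 1.** *In the square lattice with both diagonals, where $(k,\delta)=(8,32)$, let $B_n(z)$ be the $(2n+1)\times(2n+1)$ block centred at $z$. If the ring clearance is at least 16 and $u\ge C/32$, then the constant $C/32$ is sufficient for $(u,R)$ with $R$ as in Eq. (8).*

**Proof.** Use $C/32$ as the unit. As in Theorem 3, a proper bond either has at least $2D+1>32$ links or is the boundary of a finite lattice set $S$. In the second case, take $a\in S$, with $j\ge1$ neighbours of $a$ in $S$.

Send 4 along each link of $a$. Send $\frac12$ from each axial neighbour to each of its two adjacent corners of $B_1(a)$. Continue each of the 32 links leaving $B_1(a)$ along a straight ray carrying 1. These rays share no link. The flow is conserved away from $a$, since an axial neighbour has three outward links and a corner has five.

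The net flow through $\partial S\setminus E_a$ is $4j$. Call weight minus outward flow the *slack* of a link, which is non-negative outside $E_a$. There are three cases.

- If $S$ contains no axial neighbour, it contains a corner. The two links from that corner to axial neighbours have total slack at least 3.
- If $S$ contains some but not all axial neighbours, it cuts the 4-cycle of axial neighbours twice and the 8-cycle around $a$ twice. The slack is at least $2+1=3$.
- If $S$ contains all axial neighbours, each of the $8-j$ missing corners gives slack at least 1.

Hence $\partial S\setminus E_a$ has weight at least $g(j)=4j+\min\{3,8-j\}$. This function is concave, with $g(1)=7$ and $g(8)=32$. The endpoint argument of Theorem 3 completes the proof. ∎

## S4. Nodal Densities and Bosonic Lossy Networks

**Corollary 1.** *Fix $C>0$. In the triangular lattice, take users on a lattice line at least $D$ links apart, and let $\mathcal N$ be the union of the $B_D(z)$ along the segment between them. For all large $D$, the nodes can be placed in the plane so that straight pure-loss fibres give $\mathcal C^m\ge C$, while the number of nodes per unit area of the convex hull satisfies Eq. (10).*

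**Proof.** Start from the lattice with unit spacing. Put

$$
N=\lfloor D/3\rfloor,\qquad \mu=\frac1{\gamma\ln10},\qquad \lambda(n)=\mu\ln(1+n/n_0),
$$

where $n_0$ will depend only on $C$.

Move a node $x$ in ring $n\le N$ of a user $y$ to $\lambda(N)y+\lambda(n)(x-y)$. Move every other node $x$ to $\lambda(N)x$. This map is injective, because $n\lambda(n)$ is increasing and the two regions are disjoint.

For a link, let $n$ be the smallest ring index of its ends around either user, capped at $N$. Its new length is at most

$$
\lambda(n+1)+n\big(\lambda(n+1)-\lambda(n)\big)
\le\mu\Big[\ln\Big(1+\frac{n+1}{n_0}\Big)+\frac n{n_0+n}\Big]. \tag{S6}
$$

A fibre of length $d$ has capacity at least $e^{-d/\mu}$. If $n\ge3C$ and $n_0\ge3C$, the link therefore has capacity at least

$$
\frac1{e\,(1+(n+1)/n_0)}\ge\frac C{4n}.
$$

This meets its threshold in Theorem 3.

For the finitely many $n<3C$, including the user links at $n=0$, the bound (S6) tends to zero as $n_0\to\infty$. Choose $n_0$ so that these links have capacity at least $C$. Then $\mathcal C_{\rm nb}\ge C$, and Theorem 3 with $u=C$ gives $\mathcal C^m\ge C$.

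The convex hull has been scaled by $\lambda(N)=\gamma^{-1}\log_{10}D+O(1)$. Before scaling, its nodal density was $(2/\sqrt3)(1+O(1/D))$. Dividing by $\lambda(N)^2$ gives Eq. (10). ∎
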